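# A Dichotomy for Compositional, Encoding-Independent Objectives in Stochastic Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic variational inference fits a guide program to the posterior of a model by minimising the KL divergence. Lee, Yu, Rival and Yang showed that this objective is defined only under requirements, such as model-guide support match, that need to be verified. We ask whether another objective could take its place. We consider all non-negative objectives on finite trace spaces that vanish at the exact posterior, are continuous, do not depend on how traces are encoded, and obey a frame rule: an independent piece of code does not affect the ranking of two guides. Each such objective can be rescaled to be additive over independent programs. We prove a dichotomy for the rescaled objectives on loop-free discrete programs. If the objective is a non-negative combination of the KL divergence and the variance of the log importance weight, two runs of the guide give an unbiased gradient estimate of polynomial variance. Otherwise, choosing the better of two guides is NP-hard under randomised reductions, even when their values differ by any fixed margin and the source code is available. In particular, every rescaled objective in the class that stays bounded near a support mismatch is hard.

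## 1 Introduction

A probabilistic programming system lets its users describe a model as a program and leave inference to a generic engine. An engine for stochastic variational inference (SVI) takes a second program, the guide, and tunes it until it resembles the posterior of the model. Resemblance is usually measured by the KL divergence from the guide to the posterior.

Lee et al. [2020] identified six requirements, R1–R6, on which this process relies. Two of them are needed for the objective to exist. R1 says that the guide has zero density wherever the model has, and R3 says that the integral defining the divergence is finite. The other four concern derivatives. They found a violation of R1 in a Pyro example, showed that two obvious repairs violate R3, and closed by proposing to study other objectives from the same point of view.

This raises a prior question. Are R1 and R3 intrinsic to SVI, or do they come from an unfortunate choice of objective? There are many alternatives, including Rényi divergences [Li and Turner 2016], the $\chi^2$ divergence [Dieng et al. 2017] and the KL divergence in the other direction [Naesseth et al. 2020]. Some, like the Hellinger distance, are defined for every model-guide pair. Particular estimators for these objectives are known to degrade in high dimensions. That leaves open whether a better estimator, a program analysis, or a new objective could succeed.

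In this paper, we settle the question for objectives that satisfy four conditions. An objective should attain its minimum, zero, at the posterior. It should be continuous. It should not depend on the encoding of traces. Finally, its ranking of two guides should be unaffected by independent code. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the only such objectives under which guides of discrete programs can be compared efficiently are the increasing rescalings of
$$
a\cdot \mathbb E_q\Big[\log\frac q\pi\Big]\;+\;b\cdot \mathrm{Var}_q\Big[\log\frac q\pi\Big],\qquad a,b\ge 0,
$$
where $q$ is the guide and $\pi$ is the posterior. The conditions say nothing about the formula of an objective. They do not require it to be an expectation, to be convex, or to satisfy a data-processing inequality.

Our contributions are the following.

- We prove the dichotomy just described (Theorem 5.2). The hard programs are loop-free and meet all of R1–R6. When one guard of the model is opaque, the lower bound is unconditional.
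- We show that many copies of a model-guide pair can be imitated, with exponentially small error, by copies of any pair with smaller KL divergence and smaller log-weight variance, together with independent code (Lemma 6.2, for rational pairs whose weights are powers of a common base). This is what singles out the two quantities.
- We deduce that, within our class, a change of objective cannot remove the need for support match. We also show that, under data processing and without the frame rule, an objective is hard if it contradicts the KL ranking by a fixed margin on all large plates of two fixed rational pairs (§7).

Proofs omitted from the main text are in the Appendix.

## 2 Variational Objectives and Their Cost by Example

Consider a model with one random variable taking three values, and two guides for it:
$$
\pi=\big(\tfrac{1-\varepsilon}2,\tfrac{1-\varepsilon}2,\varepsilon\big),\qquad q_0=(1-2\varepsilon,\varepsilon,\varepsilon),\qquad q_1=(0.45,0.45,0.1).
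$$
For small $\varepsilon$, the guide $q_0$ misses half of the posterior. The guide $q_1$ covers both modes, but nearly violates R1. As $\varepsilon\to0$, the KL divergence tends to $\log2$ for $q_0$ and to $\infty$ for $q_1$. The variance of $\log(q/\pi)$ tends to $0$ and $\infty$, respectively.

The Hellinger distance gives the opposite verdict. It prefers the guide with the larger affinity $\sum_x\sqrt{q(x)\pi(x)}$, and the affinities tend to $\sqrt{0.5}$ and $\sqrt{0.9}$. This verdict is arguably the better one.

Now put the variable in a plate, that is, take $n$ independent copies. The Hellinger distance still prefers $q_1$. However, the evidence for this preference lies in runs that avoid the third value, and these have probability $0.9^n$. An engine that only runs the guide will not see them.

An analyser could notice the plate and treat each copy separately. We defeat all such analyses by adding a branch guarded by a Boolean formula over $m$ fair coins. If the formula is unsatisfiable, the branch is dead code. If it has one solution, the branch is taken with probability $2^{-m}$, and it cancels the advantage of $q_1$.

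Our proof shows that this construction works for every objective in the class that ever overrules both the KL divergence and the variance. It then shows that an objective which never does so is a linear combination of the two.

## 3 Review of Standard Results and Notations

A *pair* $(q,\pi)$ consists of two strictly positive probability vectors on the same finite set. If $p=Z\pi$ is an unnormalised version of $\pi$, the *weight* of $x$ is $W=p(x)/q(x)$. The *weight law* of $(q,p)$ is the distribution of $W$ when $x\sim q$. Its mean is $Z$.

A *law* is a finitely supported probability distribution on $(0,\infty)$. It is *rational* if its atoms and probabilities are rational. For a law $\nu$ with mean $Z$, put $\hat\nu(w)\triangleq w\,\nu(w)/Z$. Every law is a weight law, namely that of $(\nu,Z\hat\nu)$.

We write $\nu*\rho$ for the law of the product of independent draws from $\nu$ and $\rho$, and $\nu^n$ for the $n$-fold product. The point mass at $w$ is $\delta_w$, and $\|\cdot\|$ is the $\ell_1$ norm. For $W\sim\nu$, define
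$$
\mathrm{KL}(\nu)\triangleq\log\mathbb E[W]-\mathbb E[\log W],\qquad
\mathrm{LV}(\nu)\triangleq\mathrm{Var}[\log W],\qquad
F_\nu(t)\triangleq\mathbb E[(t-W)_+].
$$
For the weight law of a pair, the first two are $\mathbb E_q[\log(q/\pi)]$ and $\mathrm{Var}_q[\log(q/\pi)]$. Both are additive under $*$, and both are positive unless $\nu$ is a point mass.

We use the following three theorems.

**Theorem 3.1** ([Aczél 1966; Craigen and Páles 1989]). *Let $I$ be a real interval with more than one point. Let $\circ:I\times I\to I$ be continuous, associative and strictly increasing in each argument. Then there is a continuous strictly monotone $h:I\to\mathbb R$ with $h(x\circ y)=h(x)+h(y)$.*

**Theorem 3.2** ([Valiant and Vazirani 1986]). *Distinguishing Boolean formulas with no satisfying assignment from those with exactly one is NP-hard under randomised polynomial-time reductions. In particular, a bounded-error polynomial-time algorithm for this task implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

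**Theorem 3.3** ([Blackwell 1953]). *Let the pairs $(q_0,\pi_0)$ and $(q_1,\pi_1)$ have weight laws $\nu_0$ and $\nu_1$ of equal mean. If $F_{\nu_0}(t)\le F_{\nu_1}(t)$ for all $t>0$, then $q_0=q_1K$ and $\pi_0=\pi_1K$ for some stochastic matrix $K$.*

## 4 A Discrete Probabilistic Programming Language

### 4.1 Syntax and density semantics

We use a loop-free, discrete counterpart of the language of Lee et al. [2020]:
$$
C\;::=\;\mathsf{skip}\;\mid\;C;C\;\mid\;\mathsf{if}\ \varphi\ \{C\}\ \mathsf{else}\ \{C\}\;\mid\;x:=\mathsf{sample}(T)\;\mid\;\mathsf{score}(c).
$$
A table $T$ is an explicit list of outcomes with positive rational probabilities summing to $1$. The constant $c$ is a positive rational. A guard $\varphi$ is a Boolean formula over tests $x=i$ on variables sampled earlier. Each variable is sampled at most once in a run.

A *trace* records the outcomes sampled in a run. Its density is the product of the selected table entries and the executed score constants. The posterior of a model is its normalised density.

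A *triple* $(C,D_0,D_1)$ consists of a model $C$ and two guides. Each guide is obtained from $C$ by deleting the score statements and changing the probabilities in the tables, keeping them positive. The *size* $N$ of a triple is its length in bits.

A triple defines a parameterised guide $D_\theta$ for $\theta\in\mathbb R$. Where $D_0$ and $D_1$ use tables $T_0$ and $T_1$, it uses
$$
(1-t)T_0+tT_1,\qquad t=\frac{\theta^2}{\theta^2+(1-\theta)^2}.
$$
We write $p$ and $q_\theta$ for the densities of $C$ and $D_\theta$. These programs have the same finitely many traces, all of positive density, and $q_\theta$ is smooth in $\theta$. So R1–R6 hold for every triple.

### 4.2 The improvement problem

Let $\Delta$ be a real-valued function on pairs, with smaller values meaning better guides. For a given triple, write $\Delta(D_\theta)$ for $\Delta(q_\theta,p/Z)$.

An engine need not compute $\Delta$ itself. For the KL divergence, that would require $\log Z$. We ask only that it recognise a clear improvement. For $\gamma>0$, the problem $\mathrm{IMP}_\gamma(\Delta)$ is to decide, given a triple, which of the following holds, under the promise that one does:
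$$
\text{yes: }\ \Delta(D_1)\le\Delta(D_0)-\gamma,\qquad\qquad \text{no: }\ \Delta(D_1)\ge\Delta(D_0).
$$
Algorithms may be randomised and must be correct with probability at least $2/3$. We call the problem *hard* if both statements below hold.

- **With source code.** It is NP-hard under randomised reductions.
- **With an opaque guard.** If one guard is a predicate that can only be called, then for some $c>0$ and all large $N$, every algorithm needs $2^{N^c}$ calls on some triple of size at most $N$. This holds whatever other computation the algorithm performs.

The problem is also a test for gradient-based engines. Suppose that $\theta\mapsto\Delta(D_\theta)$ is absolutely continuous on $[0,1]$ for every triple. An *efficient gradient estimator* takes a triple and $\theta\in[0,1]$, whose digits it reads on demand. In time polynomial in $N$, it returns a random $G$ such that
$$
\mathbb E[G^2]\le\mathrm{poly}(N),\qquad \big|\mathbb E[G]-\partial_\theta\Delta(D_\theta)\big|\le1
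$$
for almost every $\theta$. Note that some bias is allowed.

Average polynomially many such outputs at independent uniform values of $\theta$. By Chebyshev's inequality, the result is within $2$ of $\Delta(D_1)-\Delta(D_0)$ with probability at least $2/3$. So an efficient gradient estimator solves $\mathrm{IMP}_5(\Delta)$ in randomised polynomial time.

## 5 Objectives for Stochastic Variational Inference

### 5.1 Conditions

An *objective* is a function $\Delta$ from pairs to $[0,\infty)$, not identically zero, that satisfies four conditions.

- **(O1) Exactness.** $\Delta(\pi,\pi)=0$ for all $\pi$.
- **(O2) Continuity.** For each finite set, $\Delta$ is continuous on the pairs over that set.
- **(O3) Encoding independence.** If $f$ is a surjection and $q/\pi$ is constant on each fibre of $f$, then $\Delta(q,\pi)=\Delta(f_*q,f_*\pi)$.
- **(O4) Frame rule.** For all pairs $(q_0,\pi)$, $(q_1,\pi)$ and $(q',\pi')$,
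$$
\Delta(q_0,\pi)\le\Delta(q_1,\pi)\iff\Delta(q_0\otimes q',\pi\otimes\pi')\le\Delta(q_1\otimes q',\pi\otimes\pi').
$$

In programming terms, (O3) says that two edits leave the objective unchanged. One is renaming traces. The other is sampling, on some branch, an unused variable that has the same distribution in the model and the guide. Condition (O4) says that a guide for one module can be chosen without looking at an independent module.

The Rényi divergences of all positive orders, in either direction, are objectives. So are their positive linear combinations, the $\chi^2$ divergence, the Hellinger distance and $\mathrm{LV}$.

By (O3), we may merge all outcomes of equal weight. Hence $\Delta$ depends only on the weight law $\nu$, and we write $\Delta(\nu)$. This value does not change when all weights are multiplied by a constant.

**Lemma 5.1.** *For every objective $\Delta$, there is a continuous strictly increasing $h$ with $h(0)=0$ such that $h(\Delta(\nu*\rho))=h(\Delta(\nu))+h(\Delta(\rho))$ for all laws $\nu,\rho$. It is unique up to a positive factor.*

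The objective $h\circ\Delta$ ranks guides exactly as $\Delta$ does. We say that it is *in additive scale*. For instance, the Hellinger distance becomes minus the logarithm of the affinity. We measure margins in this scale, where they are unaffected by independent code.

### 5.2 The dichotomy

**Theorem 5.2.** *Let $\Delta$ be an objective in additive scale.*

1. *Suppose that $\Delta=a\,\mathrm{KL}+b\,\mathrm{LV}$ with $a,b\ge0$. For a triple of size $N$, draw $r,r'$ independently from $q_\theta$, and put*
$$
d\triangleq\log\frac{p(r)}{q_\theta(r)}-\log\frac{p(r')}{q_\theta(r')},\qquad
G\triangleq\big(\partial_\theta\log q_\theta(r)\big)\cdot\big(b\,d^2-(a+2b)\,d\big).
$$
*Then $\mathbb E[G]=\partial_\theta\Delta(D_\theta)$ and $\mathbb E[G^2]=O(N^5)$. For every $\gamma>0$, the problem $\mathrm{IMP}_\gamma(\Delta)$ is solvable in randomised polynomial time, given $O(\log N)$ digits of $a$ and $b$.*

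2. *Suppose that $\Delta$ is not of this form. Then $\mathrm{IMP}_\gamma(\Delta)$ is hard for every $\gamma>0$, even under the additional promise $|\Delta(D_0)-\Delta(D_1)|\ge\gamma$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the objective has no efficient gradient estimator.*

The first part is a standard score-estimator calculation [Ranganath et al. 2014]. The second part is the main result. It says that every other objective is hard to minimise, up to any constant error, already over a family of two guides.

## 6 Hardness of the Remaining Objectives

The proof of Theorem 5.2(2) combines three lemmas.

### 6.1 A hidden branch

Let $\lambda_0,\lambda_1$ be rational laws with a common mean $Z$. Let $\alpha_0,\alpha_1$ be rational laws with a common mean $A$. Regard laws as tables. For a formula $\varphi$ in $m$ variables, consider the model
$$
\begin{array}{l}
u_1:=\mathsf{sample}(\tfrac12,\tfrac12);\ \ldots;\ u_m:=\mathsf{sample}(\tfrac12,\tfrac12);\\[2pt]
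\mathsf{if}\ \varphi(u_1,\ldots,u_m)\ \{\,x_0:=\mathsf{sample}(\hat\alpha_0);\ x_1:=\mathsf{sample}(\hat\alpha_1);\ \mathsf{score}(A)\,\}\\[2pt]
\mathsf{else}\ \{\,x_0:=\mathsf{sample}(\hat\lambda_0);\ x_1:=\mathsf{sample}(\hat\lambda_1);\ \mathsf{score}(Z)\,\}.
\end{array}
\tag{1}
$$
The guide $D_i$ deletes the score statements and samples $x_i$ from $\alpha_i$ or $\lambda_i$, instead of $\hat\alpha_i$ or $\hat\lambda_i$. It keeps all other tables.

The weight of a trace under $D_i$ is exactly $x_i$. So if $\varphi$ is unsatisfiable, the weight law of $D_i$ is $\lambda_i$. If $\varphi$ has exactly one solution, it is
$$
\lambda_i'\triangleq(1-2^{-m})\lambda_i+2^{-m}\alpha_i. \tag{2}
$$

**Lemma 6.1.** *Let $\Delta$ be a real-valued function on pairs satisfying (O3). Suppose that for all large $m$, four laws as above can be computed in time polynomial in $m$, with*
$$
\Delta(\lambda_1)\le\Delta(\lambda_0)-\gamma\qquad\text{and}\qquad\Delta(\lambda_1')\ge\Delta(\lambda_0').
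$$
*Then $\mathrm{IMP}_\gamma(\Delta)$ is hard, already on the triples (1) in which $\varphi$ has at most one solution.*

### 6.2 Imitating a worse guide

Fix a rational $\beta>1$. A *$\beta$-law* is a rational law supported on integer powers of $\beta$. We identify it with the Laurent polynomial $P(x)=\sum_jP_jx^j$, where $P_j$ is the probability of $\beta^j$. Then $*$ is multiplication of polynomials, the mean is $P(\beta)$, and $\|\cdot\|$ is the $\ell_1$ norm of the coefficients.

**Lemma 6.2.** *Fix $\beta$-laws $P,Q$ with $\mathrm{KL}(P)>\mathrm{KL}(Q)$ and $\mathrm{LV}(P)>\mathrm{LV}(Q)$. Given $m$, one can compute in time polynomial in $m$ an integer $n\ge m$ and $\beta$-laws $R,B$ such that $P^nB$ and $Q^nRB$ have equal means and*
$$
\|P^nB-Q^nRB\|\le2^{-m}.
$$

The law $R$ stands in for the quotient $P^n/Q^n$, which is in general not a probability distribution. The gap in $\mathrm{LV}$ lets us approximate the quotient by a perturbed binomial distribution with non-negative coefficients. The gap in $\mathrm{KL}$ lets us correct its mean by one rare, large weight. The common factor $B$ smooths away the remaining error.

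### 6.3 Objectives without reversals

A *reversal* for $\Delta$ consists of two laws $\nu,\nu'$ with
$$
\mathrm{KL}(\nu)>\mathrm{KL}(\nu'),\qquad\mathrm{LV}(\nu)>\mathrm{LV}(\nu'),\qquad\Delta(\nu)<\Delta(\nu').
$$
The example of §2 gives a reversal for the Hellinger distance.

**Lemma 6.3.** *An objective in additive scale that has no reversal equals $a\,\mathrm{KL}+b\,\mathrm{LV}$ for some $a,b\ge0$.*

### 6.4 Combining the lemmas

*Proof of Theorem 5.2(2).* By Lemma 6.3, $\Delta$ has a reversal. Its three inequalities are strict, so by (O2) they survive small changes of the atoms and probabilities. Taking a rational $\beta$ close to $1$, we obtain a reversal by $\beta$-laws $P,Q$. Let $\epsilon\triangleq\Delta(Q)-\Delta(P)>0$.

Apply Lemma 6.2, and put $\lambda_0\triangleq Q^nRB$ and $\lambda_1\triangleq P^nB$. Since $\Delta$ is additive and non-negative,
$$
\Delta(\lambda_0)-\Delta(\lambda_1)=n\epsilon+\Delta(R)\ge m\epsilon. \tag{3}
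$$
Let $\tau\triangleq(2^m-1)\|\lambda_0-\lambda_1\|/2$, which is less than $1$. Define
$$
\alpha_0\triangleq(2^m-1)(\lambda_1-\lambda_0)_++(1-\tau)\delta_1,\qquad
\alpha_1\triangleq(2^m-1)(\lambda_0-\lambda_1)_++(1-\tau)\delta_1.
$$
These are rational laws, and $\alpha_0-\alpha_1=(2^m-1)(\lambda_1-\lambda_0)$. So they have equal means, and the two mixtures in (2) coincide: $\lambda_0'=\lambda_1'$.

To turn this tie into a margin, choose a fixed power $\rho$ of $Q$ with $\Delta(\rho)\ge\gamma$. This is possible because $\Delta(Q)\ge\epsilon$. Rescale $\rho$ to have mean $1$, and replace $\lambda_1,\alpha_1$ by $\lambda_1*\rho$ and $\alpha_1*\rho$. The means are unchanged, and both $\Delta(\lambda_1)$ and $\Delta(\lambda_1')$ increase by $\Delta(\rho)$. By (3), for all large $m$ we now have
$$
\Delta(\lambda_1)\le\Delta(\lambda_0)-\gamma,\qquad\Delta(\lambda_1')\ge\Delta(\lambda_0')+\gamma.
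$$
Lemma 6.1 gives hardness under the additional promise. The claim about gradient estimators follows from §4.2. ∎

## 7 Consequences for Verification

### 7.1 The requirements R1 and R3

The first consequence is that tolerating a support mismatch has a computational price.

**Corollary 7.1.** *Let $\Delta$ be an objective in additive scale. Suppose that $\Delta(q,\pi_n)$ is bounded along a sequence of pairs in which $q$ is fixed and $\pi_n$ converges to a vector with a zero entry. Then $\mathrm{IMP}_\gamma(\Delta)$ is hard for every $\gamma>0$.*

Most divergences in use also satisfy the following condition, which says that post-processing cannot make a guide look worse.

- **(DP) Data processing.** $\Delta(qK,\pi K)\le\Delta(q,\pi)$ for every stochastic matrix $K$ such that $(qK,\pi K)$ is a pair.

**Corollary 7.2.** *Let $\Delta$ be an objective in additive scale that satisfies (DP). Suppose that $\mathrm{IMP}_\gamma(\Delta)$ is not hard for some $\gamma>0$. Then $\Delta=a\,\mathrm{KL}$ for some $a>0$.*

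*Moreover, let $\bar\Delta$ be any $[0,\infty]$-valued extension of $\Delta$ to arbitrary pairs of probability measures that satisfies data processing for probability kernels. Then $\bar\Delta(q,\pi)\ge a\,\mathrm{KL}(q\|\pi)$ for all $q,\pi$.*

The second part applies to continuous programs, including those of Lee et al. [2020]. It says that $\bar\Delta$ is finite only if R1 holds almost everywhere and R3 holds. In particular, no such objective is finite on any of the three regression examples in their Figure 2.

### 7.2 Dropping the frame rule

Importance-weighted bounds [Burda et al. 2016] can be estimated efficiently, and are not designed to respect (O4). For functions of this kind we have a separate statement. It uses none of (O1), (O2) and (O4).

**Theorem 7.3.** *Let $\Delta$ be a real-valued function on pairs satisfying (DP). Let $\nu_0,\nu_1$ be rational laws with $\mathrm{KL}(\nu_0)<\mathrm{KL}(\nu_1)$, and let $\gamma>0$. If*
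$$
\Delta(\nu_1^n)\le\Delta(\nu_0^n)-\gamma\quad\text{for all large }n,
$$
*then $\mathrm{IMP}_\gamma(\Delta)$ is hard.*

The notation $\Delta(\nu)$ is justified because (DP) implies (O3). Indeed, both merging outcomes of equal weight and splitting them again are given by stochastic matrices.

## 8 Related Work, Conclusion and Limitation

**Related work.** Our question comes from Lee et al. [2020]. Becker et al. [2024] let users program their own variational objectives and derive unbiased gradient estimators for them. Theorem 5.2 limits what any such system can do efficiently for objectives satisfying (O1)–(O4).

The closest results in machine learning concern particular objectives and estimators. Geffner and Domke [2021] show that the signal-to-noise ratio of standard unbiased gradient estimators for $\alpha$-divergences decays exponentially with the dimension. Daudel et al. [2023] show that importance-weighted Rényi bounds collapse to the usual KL-based bound in certain high-dimensional regimes. The log-variance divergence was studied by Richter et al. [2020] and by Nüsken and Richter [2021]. The latter compare the natural estimators of several losses, and find those of KL and log-variance to be robust under products. Our theorem shows that, within (O1)–(O4) and up to rescaling and linear combination, there is no third example, whatever the algorithm. Chatterjee and Diaconis [2018] and Block and Shetty [2026] prove sampling lower bounds for importance sampling and for normalising constants. Hiding a satisfiability problem in a model is the classical route to hardness of inference [Dagum and Luby 1993].

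There are also axiomatic characterisations that do not involve computation. Mu et al. [2021] show that additive divergences which satisfy data processing, and are finite for bounded likelihood ratios, are mixtures of Rényi divergences. Matsumoto [2010] singles out relative entropy by monotonicity, additivity and asymptotic continuity. The results of §7 that assume (DP) are close in spirit, with tractability in the role of that continuity. Mattner [1999] characterises cumulants by additivity and continuity. Pomatto et al. [2020] obtain mean-variance preferences by adding suitable independent noise to two gambles, and the common factor in Lemma 6.2 follows that idea. The proof of that lemma uses moment matching and Krawtchouk expansions, which are established tools of binomial approximation [Roos 2000]. We know of no earlier classification of variational objectives by computational complexity.

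**Conclusion.** Among objectives satisfying (O1)–(O4), efficient comparison of guides leaves only combinations of the KL divergence and the log-weight variance, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Adding data processing leaves only the KL divergence. Within this class, the need to verify support match cannot be removed by changing the objective.

**Limitation.** Our lower bounds concern the worst case over programs with discrete choices. They do not exclude efficient algorithms for restricted families, such as Gaussian guides for log-concave models. Condition (O3) leaves out objectives that use the geometry of the latent space, such as Fisher, Stein and Wasserstein discrepancies. Objectives that depend on a third distribution, such as the prior, are also outside our setting. Finally, Theorem 5.2(1) provides comparisons and gradients. It does not say that global minimisation over a large family of guides is easy.

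## A Proofs of Lemma and Theorem in §5

**Proof of Lemma 5.1.** We first extend (O4) to arbitrary laws. Rescale $\nu_0,\nu_1$ to have mean $1$. For the posterior $\hat\nu_0\otimes\hat\nu_1$, the guides $\nu_0\otimes\hat\nu_1$ and $\hat\nu_0\otimes\nu_1$ have weight laws $\nu_0$ and $\nu_1$. So (O4) gives
$$
\Delta(\nu_0)\le\Delta(\nu_1)\iff\Delta(\nu_0*\rho)\le\Delta(\nu_1*\rho)\qquad\text{for all laws }\nu_0,\nu_1,\rho. \tag{4}
$$

Let $I$ be the range of $\Delta$. By (4), the equation $\Delta(\nu)\circ\Delta(\rho)\triangleq\Delta(\nu*\rho)$ defines an operation on $I$ that is strictly increasing in each argument. It is commutative and associative. Its identity is $\Delta(\delta_1)=0$.

For $W\sim\nu$ and $t\in[0,1]$, let $\nu_{(t)}$ be the law of $W^t$. By (O2), the map $t\mapsto\Delta(\nu_{(t)}*\rho)$ is continuous, and it joins $\Delta(\rho)$ to $\Delta(\nu*\rho)$. Hence for every $y\in I$, the set $\{x\circ y:x\in I\}$ is an interval. Taking $y=0$ shows that $I$ is an interval. It has more than one point because $\Delta$ is not identically zero.

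An increasing map from an interval onto an interval is continuous. So $\circ$ is separately continuous, and, being monotone in each argument, jointly continuous. Theorem 3.1 gives $h$. We have $h(0)=0$, and we may change the sign of $h$ to make it increasing.

The range of $h$ is a non-trivial interval with minimum $0$ that is closed under addition, so it is $[0,\infty)$. Two choices of $h$ therefore differ by an increasing additive map on $[0,\infty)$. Such a map is linear. ∎

**Proof of Theorem 5.2(1).** Put $\ell\triangleq\log(p/q_\theta)$ and $s\triangleq\partial_\theta\log q_\theta$, evaluated at $r$. Let $\ell',s'$ be the same quantities at $r'$. All expectations are finite sums, $\mathbb E[s]=0$, and $\partial_\theta\ell=-s$. From
$$
\mathrm{KL}=\log Z-\mathbb E[\ell],\qquad \mathrm{LV}=\tfrac12\mathbb E[d^2], \tag{5}
$$
and the symmetry between $r$ and $r'$, we get
$$
\partial_\theta\mathrm{KL}=-\mathbb E[s\ell]=-\mathbb E[sd],
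$$
$$
\partial_\theta\mathrm{LV}=\tfrac12\mathbb E[(s+s')d^2]-\mathbb E[(s-s')d]=\mathbb E[sd^2]-2\,\mathbb E[sd].
$$
This proves unbiasedness.

The logarithm of a positive rational is bounded in absolute value by its bit length. An interpolated table entry lies between the two original entries. So $|\ell|$ and $|d|$ are $O(N)$.

The variable $s$ is a sum of at most $N$ terms, one for each executed sample statement. Given the earlier choices, each term has mean zero and second moment
$$
(\partial_\theta t)^2\sum_i\frac{(T_1(i)-T_0(i))^2}{(1-t)T_0(i)+tT_1(i)}
\le(\partial_\theta t)^2\Big(\frac1t+\frac1{1-t}\Big)
=\frac4{(\theta^2+(1-\theta)^2)^2}\le16 .
$$
Here we assumed $\theta\notin\{0,1\}$. At those two points the term is zero. Hence $\mathbb E[s^2]\le16N$ and $\mathbb E[G^2]=O(N^5)$.

For $\mathrm{IMP}_\gamma$, note that $\log Z$ in (5) cancels in $\Delta(D_1)-\Delta(D_0)$. The remaining terms are expectations of quantities of size $O(N^2)$. So $O(N^4)$ runs estimate the difference within $\gamma/4$ with probability $9/10$. Computing the logarithms and $a,b$ to $O(\log N)$ digits adds an error below $\gamma/4$. Simulating the tables by fair bits takes polynomial time and changes the probability negligibly. Comparing the estimate with $-\gamma/2$ decides the problem. ∎

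## B Proofs of Lemmas in §6

**Proof of Lemma 6.1.** Given $\varphi$, the triple (1) can be built in polynomial time. It is a yes-instance if $\varphi$ is unsatisfiable, and a no-instance if $\varphi$ has exactly one solution. Formulas with boundedly many variables can be decided directly. Theorem 3.2 gives hardness with source code.

Now let $\varphi$ be opaque. The rest of the triple has size polynomial in $m$ and does not depend on $\varphi$. Suppose that an algorithm makes at most $k$ calls. When $\varphi$ is identically false, some $u\in\{0,1\}^m$ is queried with probability at most $k2^{-m}$. Making $\varphi$ true at $u$ alone changes the acceptance probability by at most this amount. Correctness requires a change of at least $1/3$, so $k\ge2^m/3$. ∎

**Proof of Lemma 6.2.** All constants in this proof depend only on $P$, $Q$ and $\beta$. Consider the random exponent $j$ under $P$ and under $Q$. Let $\mu$ be the difference of its means, and $\sigma^2$ the difference of its variances, taking $P$ minus $Q$. Both are rational, and the hypotheses say that
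$$
\sigma^2>0,\qquad \kappa\triangleq\log\frac{P(\beta)}{Q(\beta)}-\mu\log\beta>0 .
$$
Let $c_0>0$ be a small rational constant, fixed in Step 1. For a large integer $L$, put
$$
\eta\triangleq\frac1L,\quad n\triangleq\lceil c_0L^3\rceil,\quad M\triangleq\lceil4\sigma^2n\rceil,\quad
k\triangleq\Big\lfloor\frac{M\eta^2}4\Big\rfloor,\quad j_0\triangleq\Big\lfloor n\mu-\frac M2\Big\rfloor .
$$
Then $k=\Theta(L)$ and $k\le M/4$. Let
$$
S(x)\triangleq x^{j_0}\Big(\frac{1+x}2\Big)^M .
$$
Under this shifted binomial law, the mean and variance of the exponent are within $1$ of $n\mu$ and $n\sigma^2$.

*Step 1: a signed approximation to $P^n/Q^n$.* For complex $t$ near $0$,
$$
\log\frac{P(e^t)}{Q(e^t)}=\mu t+\frac{\sigma^2t^2}2+O(|t|^3),\qquad
\log\frac{1+e^t}2=\frac t2+\frac{t^2}8+O(|t|^3).
$$
Regard $H\triangleq P^n/(Q^nS)$ as a function of $y\triangleq(x-1)/(x+1)$. With $x=e^t$, we have $y=\tanh(t/2)$ and
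$$
\log H=\Big(n\mu-j_0-\frac M2\Big)t+\Big(n\sigma^2-\frac M4\Big)\frac{t^2}2+O(n|t|^3).
$$
So there are constants $y_0,C_0>0$, independent of $n$ and $c_0$, such that $H$ is analytic on $|y|\le y_0$ and satisfies $|\log H|\le C_0(|y|+n|y|^3)$ there.

Choose $c_0$ with $64C_0c_0\le1/4$. For large $L$, we have $|\log H|\le1/2$ on the circle $|y|=4\eta$, and hence $|H-1|\le1$ on it. By Cauchy's estimates,
$$
H=\sum_{j\ge0}h_jy^j,\qquad h_0=1,\qquad|h_j|\le(4\eta)^{-j}. \tag{6}
$$
The $h_j$ are rational, because $H$ is a rational function of $y$ over $\mathbb Q$. Define
$$
\tilde R\triangleq S\cdot\sum_{j=0}^kh_jy^j .
$$
Since $k\le M$, this is a Laurent polynomial in $x$. It satisfies $\tilde R(1)=1$. By construction, $P^n-Q^n\tilde R$ vanishes to order at least $k+1$ at $x=1$.

*Step 2: removing the negative coefficients.* Let $\chi_1,\ldots,\chi_M$ be independent uniform signs. Put $\xi\triangleq\sum_i\chi_i$ and $e_j(\xi)\triangleq\mathbb E[\chi_1\cdots\chi_j\mid\xi]$. By independence,
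$$
S\,y^j=x^{j_0}\Big(\frac{x-1}2\Big)^j\Big(\frac{1+x}2\Big)^{M-j}
=\mathbb E\big[e_j(\xi)\,x^{j_0+(M+\xi)/2}\big]. \tag{7}
$$
Thus $\tilde R=\mathbb E[g(\xi)\,x^{j_0+(M+\xi)/2}]$, where $g\triangleq\sum_{j\le k}h_je_j$.

Multiplying $\chi_1\cdots\chi_j$ by $\xi$ and using symmetry gives
$$
\xi\,e_j=j\,e_{j-1}+(M-j)\,e_{j+1}.
$$
Call $\xi$ *central* if $|\xi|\le M\eta/4$. For central $\xi$, we claim that $|e_j|\le\eta^j$ for all $j\le k$. This holds for $j=0$. For $j<k$, we have $j\le M\eta^2/4$, so induction gives
$$
|e_{j+1}|\le\frac{|\xi|\,\eta^j+j\,\eta^{j-1}}{M-j}\le\frac{M\eta^{j+1}/4+M\eta^{j+1}/4}{M/2}=\eta^{j+1}.
$$
With (6), it follows that $g(\xi)\ge1-\sum_{j\ge1}4^{-j}=2/3$ for central $\xi$.

Next, $e_j(\xi)$ is the average of the $\binom Mj$ products of $j$ distinct signs, and these products are orthonormal. So for $1\le j\le k$,
$$
\mathbb E[e_j^2]=\binom Mj^{-1}\le(j/M)^j\le\eta^{2j}.
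$$
With (6), this gives $\|\tilde R\|=\mathbb E|g|\le\mathbb E[g^2]^{1/2}\le4/3$.

By Hoeffding's inequality, $\xi$ is non-central with probability at most $2e^{-M\eta^2/32}\le2e^{-k/8}$. By the Cauchy–Schwarz inequality, the non-central terms of $\tilde R$ therefore have total norm at most $2e^{-k/16}$. Delete them and renormalise. For large $L$, this gives a $\beta$-law $R_1$ with
$$
\|R_1-\tilde R\|\le4e^{-k/16},
$$
all of whose exponents are at most $n\mu+M\eta/8$.

*Step 3: correcting the mean.* The mean that we need is
$$
\zeta\triangleq\big(P(\beta)/Q(\beta)\big)^n=\beta^{n\mu}e^{n\kappa}.
$$
Since $M\eta=O(n/L)$ and $\kappa>0$, we have $R_1(\beta)\le\beta^{n\mu+M\eta/8}<\zeta$ for large $L$. Choose a positive integer $J=O(n)$ with $\beta^J\ge2^n\zeta$, and put
$$
\omega\triangleq\frac{\zeta-R_1(\beta)}{\beta^J-R_1(\beta)},\qquad R\triangleq(1-\omega)R_1+\omega x^J .
$$
Then $0<\omega\le\zeta/\beta^J\le2^{-n}$. So $R$ is a $\beta$-law with $R(\beta)=\zeta$, and
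$$
\|R-\tilde R\|\le4e^{-k/16}+2^{1-n}. \tag{8}
$$
In particular, $P^nB$ and $Q^nRB$ have equal means for every $\beta$-law $B$.

*Step 4: smoothing.* The Laurent polynomial $E\triangleq P^n-Q^n\tilde R$ has norm at most $3$. Its exponents lie among $d=O(n)$ consecutive integers.

If a Laurent polynomial with exponents in such a range vanishes at $1$, dividing it by $x-1$ multiplies its norm by at most $d$. This is because the coefficients of the quotient are, up to sign, partial sums of the original coefficients. By Step 1, we can divide $k+1$ times:
$$
E=(x-1)^{k+1}E_1,\qquad\|E_1\|\le3\,d^{\,k+1}.
$$

Let $U\triangleq((1+x)/2)^{16d^2-1}$. The identity (7), with $16d^2$ signs and $j=1$, gives
$$
\|(x-1)U\|=2\,\mathbb E|e_1|\le\frac2{\sqrt{16d^2}}=\frac1{2d}.
$$
Put $B\triangleq U^{k+1}$. The norm is submultiplicative, so $\|EB\|\le3\cdot2^{-k-1}$. Together with (8), this yields
$$
\|P^nB-Q^nRB\|\le3\cdot2^{-k-1}+4e^{-k/16}+2^{1-n}.
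$$

Since $k=\Theta(L)$, taking $L$ to be a sufficiently large constant multiple of $m$ makes this at most $2^{-m}$ and ensures $n\ge m$. All exponents are $O(L^7)$. The construction uses only arithmetic on rational polynomials and one power-series division truncated at order $k$. The coefficients have polynomial bit length, so the running time is polynomial in $m$. ∎

**Proof of Lemma 6.3.** Write $\Phi(\nu)\triangleq(\mathrm{KL}(\nu),\mathrm{LV}(\nu))$. We use two families of laws.

- If $\log W$ is uniform on $\{0,t\}$, then $\mathrm{LV}=t^2/4$ and $0<\mathrm{KL}\le t/2$.
- If $\log W$ is $t$ with probability $t^{-3}$ and $0$ otherwise, then $\mathrm{LV}\le1/t$ and $\mathrm{KL}\ge t-3\log t-t^{-2}$.

Letting $t\to\infty$ shows that $\mathrm{LV}/\mathrm{KL}$ takes arbitrarily large and arbitrarily small positive values.

Choose laws $\nu_1,\nu_2$ such that $\Phi(\nu_1),\Phi(\nu_2)$ are linearly independent. Their coordinates are positive. Let $\Lambda\triangleq a\,\mathrm{KL}+b\,\mathrm{LV}$ be the real linear combination that agrees with $\Delta$ at $\nu_1$ and $\nu_2$.

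Suppose that $e\triangleq\Delta(\nu)-\Lambda(\nu)\ne0$ for some law $\nu$. Write $\Phi(\nu)=c_1\Phi(\nu_1)+c_2\Phi(\nu_2)$. For an integer $n$ of either sign, put $n_i\triangleq1-\lfloor nc_i\rfloor$. Then
$$
n\,\Phi(\nu)+n_1\Phi(\nu_1)+n_2\Phi(\nu_2)=s_1\Phi(\nu_1)+s_2\Phi(\nu_2)\quad\text{with }s_1,s_2\in[1,2). \tag{9}
$$
Let $\rho_+$ be the product of the laws that have positive coefficients on the left, with those coefficients as multiplicities. Define $\rho_-$ in the same way from the absolute values of the negative coefficients. An empty product is $\delta_1$.

By additivity, $\Phi(\rho_+)-\Phi(\rho_-)$ is the vector (9). Its coordinates are positive and are bounded independently of $n$. Since $\Delta-\Lambda$ is additive and vanishes at $\nu_1,\nu_2$,
$$
\Delta(\rho_+)-\Delta(\rho_-)=ne+\Lambda(\rho_+)-\Lambda(\rho_-)=ne+O(1).
$$
For a suitable $n$ this is negative, and then $\rho_+,\rho_-$ form a reversal. This contradiction shows that $\Delta=\Lambda$.

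Finally, $\Delta\ge0$, and $\mathrm{LV}/\mathrm{KL}$ can be arbitrarily large or small. Hence $a,b\ge0$. ∎

## C Proofs of Corollaries and Theorem in §7

**Proof of Corollary 7.1.** Let $x$ be an outcome with $\pi_n(x)\to0$, and let $x'$ be one where the limit is positive. Then $\log(q/\pi_n)$ tends to $\infty$ at $x$, stays bounded at $x'$, and is bounded below everywhere. Since $q(x),q(x')>0$, both $\mathrm{KL}$ and $\mathrm{LV}$ tend to $\infty$. As $\Delta$ is not identically zero, it is not of the form $a\,\mathrm{KL}+b\,\mathrm{LV}$ with $a,b\ge0$. Theorem 5.2(2) applies. ∎

**Proof of Corollary 7.2.** By Theorem 5.2, $\Delta=a\,\mathrm{KL}+b\,\mathrm{LV}$ with $a,b\ge0$. For large $t$, consider three outcomes with guide probabilities
$$
\big(\tfrac{1-t^{-3}}2,\ \tfrac{1-t^{-3}}2,\ t^{-3}\big)
$$
and weights $(1,1,e^t)$. Here $\mathrm{KL}\le t$ and $\mathrm{LV}\le1/t$.

Merge the last two outcomes. This gives two outcomes with probabilities near $1/2$ whose log-weights differ by at least $t-3\log t$. So the merged pair has $\mathrm{LV}\ge(1/4-o(1))t^2$. Condition (DP) now forces $b=0$, and therefore $a>0$.

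For arbitrary probability measures $q,\pi$, take a finite measurable partition. Let $K_\varepsilon$ be the kernel that reports the cell of its input with probability $1-\varepsilon$, and a uniformly random cell otherwise. Then $(qK_\varepsilon,\pi K_\varepsilon)$ is a pair, so
$$
\bar\Delta(q,\pi)\ge a\,\mathrm{KL}(qK_\varepsilon\|\pi K_\varepsilon).
$$
As $\varepsilon\to0$, the divergence on the right tends to that of $q$ and $\pi$ restricted to the partition, whether finite or infinite. The supremum of these values over all finite partitions is $\mathrm{KL}(q\|\pi)$ [Pinsker 1964]. ∎

**Proof of Theorem 7.3.** Rescale $\nu_0,\nu_1$ to have mean $1$. Then the expected log-weight is larger under $\nu_0$ than under $\nu_1$. Put $\lambda_i\triangleq\nu_i^n$, and let $W_i\sim\lambda_i$ be independent. By Hoeffding's inequality, taking $n$ to be a sufficiently large constant multiple of $m$ ensures
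$$
\Pr[W_1>W_0]\le2^{-m-2}.
$$
For large $m$, the hypothesis gives $\Delta(\lambda_1)\le\Delta(\lambda_0)-\gamma$.

Let $2\varepsilon$ and $A$ be the smallest and largest of all atoms of $\lambda_0$ and $\lambda_1$. Define two rational laws of mean $A$:
$$
\alpha_0\triangleq\delta_A,\qquad\alpha_1\triangleq\tfrac12\delta_\varepsilon+\tfrac12\delta_{2A-\varepsilon}.
$$
We claim that the mixtures (2) satisfy $F_{\lambda_0'}\le F_{\lambda_1'}$, that is,
$$
(2^m-1)\big(F_{\lambda_0}(t)-F_{\lambda_1}(t)\big)\le F_{\alpha_1}(t)-F_{\alpha_0}(t)\qquad\text{for all }t>0. \tag{10}
$$
The right side is non-negative by Jensen's inequality. The left side is zero for $t\le2\varepsilon$. It is also zero for $t\ge A$, because $\lambda_0$ and $\lambda_1$ have equal means.

For $2\varepsilon\le t\le A$, we use
$$
(t-W_0)_+\le(t-W_1)_++t\cdot\mathbf 1_{[W_1>W_0]}.
$$
Taking expectations bounds the left side of (10) by $t/4$. The right side is at least $(t-\varepsilon)/2\ge t/4$. This proves (10).

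By Theorem 3.3 and (DP), we get $\Delta(\lambda_0')\le\Delta(\lambda_1')$. The laws $\nu_0,\nu_1$ have a fixed number of atoms, so their $n$-th powers have polynomially many. All four laws are therefore computable in time polynomial in $m$, and Lemma 6.1 applies. ∎
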